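\documentclass[twocolumn,pre,aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}

\newtheorem*{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Perfect Coarse-Grainings and the Range of Interactions: A Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lenggenhager \emph{et al.} showed that a block-spin transformation retaining all of the real-space mutual information does not increase the range of interactions, unless fine-tuned cancellations occur in the buffer around a block. We give a short proof, for finite systems of discrete spins, by computing the renormalized Hamiltonian. It is the original Hamiltonian evaluated at one representative configuration per block, plus single-block terms. The computation needs only Gibbs' inequality and is the same in every dimension. Cancellations are excluded by an explicit condition on the bare model, which is automatic for an empty buffer. On sufficiently large periodic hypercubic lattices we verify it for almost every Hamiltonian of a given finite range, and for all nearest-neighbour Ising and Potts models with nonzero bonds. A dilute Ising chain shows that it cannot simply be omitted. The factorization and disorder-stability results of the same work follow in a few lines, without this condition.
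\end{abstract}

\maketitle

\section{Introduction}

Statistical physics and statistical inference both replace a large amount of data by a short summary. In physics the summary is a block spin, and its repeated construction is the renormalization group (RG)~\cite{Kadanoff,Wilson}. In inference the ideal summary is a sufficient statistic, which can be recognized by the fact that it loses no information~\cite{KL}. The choice of block spin matters: a poor one generates interactions of arbitrary range, and in infinite volume there may be no renormalized Hamiltonian at all~\cite{vEFS}.

Koch-Janusz and Ringel~\cite{KJR} proposed to choose the block spin by maximizing its real-space mutual information (RSMI) with an environment lying beyond a buffer. This principle has since been related to field-theoretic relevance~\cite{Gordon} and developed into an efficient algorithm~\cite{Gokmen}. Its connection with locality is the main result of Lenggenhager, G\"okmen, Ringel, Huber and Koch-Janusz~\cite{L}: a \emph{perfect} rule, one which loses none of the RSMI, does not increase the range of interactions. They first prove that the coarse-grained measure factorizes once the buffer is summed out. They then pass to the Hamiltonian under the proviso that this summation does not exactly cancel longer-range couplings. Higher dimensions are reduced to one by assuming perfection for entire hyperplanes of blocks.

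The simplest treatment known to us is due to Bertoni and Renes~\cite{BR}. They obtain the factorization in a few lines from data processing and a recovery map. They also treat the criterion without a buffer, passing from conditional independence to the Hamiltonian by the Hammersley--Clifford theorem. Beyond one dimension they too use hyperplanes, together with an isotropy argument.

Here we compute the renormalized Hamiltonian directly. Configurations which a perfect rule merges look identical from the environment. If they also look identical from the buffer, then summing over them is the same as substituting one of them, up to a factor depending on that block alone. A substitution cannot create a coupling between blocks. This proves the range statement without the factorization step, the Hammersley--Clifford theorem or hyperplanes. We call buffers with the required property \emph{faithful}, and a separate elementary argument shows that on large periodic lattices they are faithful for almost all finite-range couplings.

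Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:main} states the results on the Hamiltonian and on the measure. Section~\ref{sec:example} solves an example in which the buffer is not faithful and the range does grow. Disorder is treated in Sec.~\ref{sec:disorder}, and Sec.~\ref{sec:end} concludes. Appendices~\ref{app:mi} and~\ref{app:sub} contain the proof by substitution, Appendix~\ref{app:buffer} deals with the buffer, and Appendix~\ref{app:compare} compares the argument with earlier ones.

\section{The RSMI coarse-graining}\label{sec:setup}

Consider finitely many spins with $q$ states each, distributed according to $P(x)=e^{\K(x)}/Z$, where the reduced Hamiltonian $\K$ is real-valued. Partition the sites into \emph{cells} $\V_1,\dots,\V_m$ and write $x=(v_1,\dots,v_m)$. A cell is usually a block, but it may also be a hyperplane of blocks.

Each cell is mapped independently to a variable $\H_j$ with finitely many values, by a possibly stochastic rule $R_j(h|v)$. Values which never occur are discarded. The renormalized Hamiltonian is defined by
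\begin{equation}\label{eq:rg}
e^{\K'(h_1,\dots,h_m)}=\sum_{v_1,\dots,v_m}e^{\K(v_1,\dots,v_m)}\prod_j R_j(h_j|v_j).
\end{equation}
We say that $v$ is \emph{compatible} with $h$ if $R_j(h|v)>0$. For every $h$ we fix an arbitrary compatible configuration $s_j(h)$, its \emph{representative}.

The sites outside $\V_j$ are divided into a buffer $\B_j$ and an environment $\E_j$. The rule $R_j$ is \emph{perfect} if
\begin{equation}\label{eq:perfect}
I(\H_j:\E_j)=I(\V_j:\E_j),
\end{equation}
where $I$ is the mutual information. When one cell is under discussion we drop its index. We then write $\eta$ for a configuration of its environment and $w$ for a configuration of all spins outside the cell.

\section{Optimality: the Hamiltonian and its measure}\label{sec:main}

Condition~\eqref{eq:perfect} does not mention the buffer, although the neighbours of the cell lie there. This is why a proviso is needed. We call the buffer \emph{faithful} if, for any two configurations $v,\tilde v$ of the cell,
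\begin{equation}\label{eq:faithful}
\begin{split}
&P(\eta|v)=P(\eta|\tilde v)\ \text{ for all }\eta\\
&\qquad\Longrightarrow\quad P(w|v)=P(w|\tilde v)\ \text{ for all }w.
\end{split}
\end{equation}
In words, summing out the buffer may weaken a difference between $v$ and $\tilde v$, but does not cancel it exactly. The condition makes no reference to the rule, and an empty buffer always satisfies it. The main statement is the following (proof in Appendix~\ref{app:sub}):

\begin{proposition}\label{p:formula}
If every rule is perfect and every buffer is faithful, then
\begin{equation}\label{eq:formula}
\K'(h_1,\dots,h_m)=\K\big(s_1(h_1),\dots,s_m(h_m)\big)+\sum_j\phi_j(h_j),
\end{equation}
where $\phi_j(h)=\log\big[P(\H_j=h)/P(\V_j=s_j(h))\big]$.
\end{proposition}

Each term of $\K$ becomes a term on the same set of cells, and the $\phi_j$ couple nothing. Hence:

\begin{corollary}\label{c:range}
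For perfect rules and faithful buffers, a set of two or more cells carries an interaction term in Eq.~\eqref{eq:formula} only if it carries one in $\K$. Neither the range of the interactions, measured in cells, nor the number of cells in a term increases.
\end{corollary}

No geometry has been assumed so far. To see that faithfulness is the generic situation, take a periodic $D$-dimensional hypercubic lattice of side $N$. Let $\K$ have integer range $r\ge1$, meaning that the support of each term has Euclidean diameter at most $r$. The cells are cubic blocks of side $L\ge r$, or hyperplanes of such blocks normal to an axis. The buffer consists of the outside sites within maximum-norm distance $b\ge1$ of the cell; Ref.~\cite{L} uses $b=L$ in its proof. We assume that $L$ divides $N$ and that $N\ge L+2b+2r$.

Call $\K$ \emph{nondegenerate} if, for all sites $y,z$ separated by $r$ steps along an axis and all values of the other spins, the $q\times q$ matrix $e^{\K}$ indexed by $(x_y,x_z)$ is invertible. In Appendix~\ref{app:buffer} we prove:

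\begin{proposition}\label{p:buffer}
In this lattice setting, every buffer of a nondegenerate Hamiltonian is faithful. Lebesgue-almost every Hamiltonian of range $r$ is nondegenerate, and so is almost every translation-invariant one. For $r=1$, every Ising or Potts model with nonzero bonds and arbitrary fields is nondegenerate.
\end{proposition}

\begin{corollary}\label{c:lattice}
In this lattice setting, let a nondegenerate Hamiltonian be coarse-grained block by block. Suppose that the rule is perfect for every block, or that it is perfect for every hyperplane in each of the $D$ directions. Then $\K'$, like $\K$, is a sum of terms each confined to a $2\times\dots\times2$ cube of neighbouring blocks.
\end{corollary}

Under the first hypothesis this is Corollary~\ref{c:range}. The second hypothesis is that of Ref.~\cite{L}. To treat it, choose for each block a basis of functions containing the constant $1$, and expand $\K'$ in the product basis. The expansion is unique, so by Corollary~\ref{c:range} each product which occurs is confined to two adjacent hyperplanes in every direction.

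We now turn to the measure, for which no condition on the buffer is needed. Let the cells form an open chain of blocks, or of hyperplanes in any dimension, with each term of $\K$ confined to two adjacent cells. Label any chosen cell by $0$ and take $\V_{\pm1}$ as its buffer. Its environment consists of $\E_L=\V_{j\le-2}$ and $\E_R=\V_{j\ge2}$, whose coarse-grained configurations we denote by $h_L$ and $h_R$. The next statement is Proposition~1 of Ref.~\cite{L} (proof in Appendix~\ref{app:sub}):

\begin{proposition}\label{p:factor}
In such a chain, if the rule for $\V_0$ is perfect, then for arbitrary rules on the other cells
\begin{equation}\label{eq:factor}
P(h_L,h_R|h_0)=P(h_L|h_0)\,P(h_R|h_0).
\end{equation}
\end{proposition}

Taking logarithms, no term joins $h_L$ to $h_R$ after $\H_{\pm1}$ have been summed out. If one assumes, as in Ref.~\cite{L}, that a longer-range term of $\K'$ would survive this summation, the range statement follows in its original conditional form. Corollary~\ref{c:lattice} replaces that assumption about the unknown $\K'$ by a sufficient condition which can be read off from $\K$.

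\section{Soluble example: a dilute Ising chain}\label{sec:example}

Some proviso is unavoidable. Take an open chain of $m\ge3$ blocks, each containing two Ising spins $(\sigma_j,\tau_j)$, and remove the bonds inside the blocks:
\begin{equation}
\K=J\sum_{j=1}^{m-1}\tau_j\sigma_{j+1},\qquad J\ne0.
\end{equation}
With the adjacent blocks as buffer, each block is independent of its environment. Both sides of Eq.~\eqref{eq:perfect} vanish, so every rule is perfect.

Choose the majority rule with random ties, $R(h|\sigma,\tau)=\frac12+\frac14h(\sigma+\tau)$, and define $2\times2$ matrices by
\begin{equation*}
(Q_h)_{\sigma\tau}=R(h|\sigma,\tau),\quad T_{\tau\sigma}=e^{J\tau\sigma},\quad U_{h\tau}=1+\tfrac12h\tau .
\end{equation*}
Their determinants are $-\frac14$, $2\sinh2J$ and $2$. Equation~\eqref{eq:rg} becomes
\begin{equation}
e^{\K'}=\big(U\,T\,Q_{h_2}\,T\cdots Q_{h_{m-1}}\,T\,U\big)_{h_1h_m}.
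\end{equation}
For fixed $h_2,\dots,h_{m-1}$ this matrix has rank two. It would have rank one if no term of $\K'$ contained both $h_1$ and $h_m$. A perfect rule has therefore coupled the two ends of the chain, while Eq.~\eqref{eq:factor} holds at every block. This is an instance of the exact cancellation set aside in Ref.~\cite{L}.

\section{Disordered systems}\label{sec:disorder}

Translation invariance played no role in Propositions~\ref{p:formula} and~\ref{p:factor}, so they apply to individual disorder realizations. Different realizations are compared by the following statement, which contains Proposition~2 of Ref.~\cite{L} (proof in Appendix~\ref{app:sub}):

\begin{proposition}\label{p:stable}
Under the hypotheses of Proposition~\ref{p:factor}, add to $\K$ any function of the spins in $\E_L$. The same rule for $\V_0$ remains perfect, Eq.~\eqref{eq:factor} remains valid, and $P(h_R|h_0)$ is unchanged. The same holds with left and right exchanged, and such changes may be made in succession.
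\end{proposition}

\begin{corollary}
In the same chain, fix the rules and the couplings touching $\V_0$ or its buffer, and let the other couplings be independent random variables. If the rule for $\V_0$ is perfect for one realization, it is perfect for all of them, and the two factors in Eq.~\eqref{eq:factor} are statistically independent.
\end{corollary}

Indeed, each factor depends only on the random couplings on its own side. In this sense the coarse-graining creates no disorder correlations across the cell.

\section{Conclusions and Outlook}\label{sec:end}

For perfect rules and faithful buffers, an RG step is a substitution followed by the addition of single-cell terms. Preservation of the range is then visible in the formula for $\K'$, in any geometry. The factorization of the measure along a chain and its stability under disorder come from the same observation and need no faithfulness.

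Perfection is a demanding hypothesis, as both Refs.~\cite{L,BR} stress, and our results concern that case only. A natural next step is a version of Eq.~\eqref{eq:formula} with an error controlled by the information lost. With a buffer, such a bound would have to quantify how far the model is from examples like that of Sec.~\ref{sec:example}.

\appendix

\section{Mutual information and sufficiency}\label{app:mi}

We use one fact from information theory, Gibbs' inequality: for probability distributions $p$ and $p'$, the sum $\sum p\log(p/p')$ is nonnegative and vanishes only if $p=p'$. It gives the standard characterization of sufficiency~\cite{KL,IB}.

\begin{lemma}
A rule is perfect if and only if, for each $h$, all $v$ compatible with $h$ give the same distribution $P(\eta|v)$. This common distribution is $P(\eta|h)$.
\end{lemma}

\begin{proof}
Since $P(v,h,\eta)=P(v,h)P(\eta|v)$,
\begin{equation*}
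I(\V:\E)-I(\H:\E)=\sum_{v,h}P(v,h)\sum_\eta P(\eta|v)\log\frac{P(\eta|v)}{P(\eta|h)}.
\end{equation*}
By Gibbs' inequality this vanishes exactly when $P(\eta|v)=P(\eta|h)$ for all compatible pairs. As $P(\eta|h)$ is an average of $P(\eta|v)$ over the compatible $v$, that happens exactly when these distributions coincide.
\end{proof}

\section{Perfect rules act by substitution}\label{app:sub}

\begin{proof}[Proof of Proposition~\ref{p:formula}]
Fix a cell. By the Lemma and Eq.~\eqref{eq:faithful}, $P(w|v)=P(w|s(h))$ for every $v$ compatible with $h$. Therefore
\begin{align*}
\sum_vR(h|v)P(v)P(w|v)&=P(h)\,P(w|s(h))\\
&=e^{\phi(h)}P(s(h),w).
\end{align*}
Multiplying by $Z$ gives
\begin{equation}\label{eq:one}
\sum_vR(h|v)\,e^{\K(v,w)}=e^{\phi(h)}\,e^{\K(s(h),w)}.
\end{equation}
This holds for every $w$, including those in which other cells have already been set to their representatives. We can thus use it to perform the sums in Eq.~\eqref{eq:rg} one after another. The result is Eq.~\eqref{eq:formula}.
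\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:factor}]
Once $\V_0$ is fixed, no term of $\K$ joins its two sides, so they are independent. By the Lemma,
\begin{align*}
P(\eta_L,\eta_R|h_0)&=P(\eta_L,\eta_R|s(h_0))\\
&=P(\eta_L|s(h_0))\,P(\eta_R|s(h_0)).
\end{align*}
The other rules act on $\eta_L$ and $\eta_R$ separately, and so preserve the product form.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:stable}]
Adding $f(\eta_L)$ to $\K$ multiplies each $P(\eta|v)$ by $e^{f(\eta_L)}$ and normalizes it again. Equal distributions stay equal, so the rule stays perfect by the Lemma. There is still no term joining the two sides. The preceding proof therefore applies, and only the factor $P(\eta_L|s(h_0))$ has changed.
\end{proof}

\section{Generic buffers are faithful}\label{app:buffer}

The idea is that an outermost buffer spin can be read off, in distribution, from a spin just beyond it.

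\begin{proof}[Proof of Proposition~\ref{p:buffer}]
Suppose that $v$ and $\tilde v$ induce the same distribution on the spins outside a set $A$, where $\V\subsetneq A\subseteq\V\cup\B$. We show that one buffer site can be removed from $A$ with this property intact. Starting from $A=\V\cup\B$ and repeating proves Eq.~\eqref{eq:faithful}.

The set $A$ extends beyond some face of $\V$, with outward unit normal $\hat a$. Let $y$ be a site of $A$ farthest in this direction, and put $z=y+r\hat a$. Then $y\in\B$, $z\notin A$, and $y$ is the only site of $A$ within distance $r$ of $z$. The bound $N\ge L+2b+2r$ excludes contact around the torus.

Let $u$ denote the spins outside $A\cup\{z\}$. The conditional distribution of $x_z$ given all other spins depends only on $x_y$ and $u$; call it $M_u(x_y,x_z)$. Thus
\begin{equation}\label{eq:peel}
P(x_y,x_z,u|v)=P(x_y,u|v)\,M_u(x_y,x_z),
\end{equation}
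and likewise for $\tilde v$. The matrix $M_u$ is $e^{\K}$ with its rows normalized, so it is invertible. By assumption, the sums of Eq.~\eqref{eq:peel} over $x_y$ agree for $v$ and $\tilde v$. Inverting $M_u$ gives $P(x_y,u|v)=P(x_y,u|\tilde v)$. The left-hand sides of Eq.~\eqref{eq:peel} then agree as well, which removes $y$ from $A$.

It remains to check nondegeneracy. Terms which do not contain both $y$ and $z$ only rescale rows and columns of the matrix $e^{\K}$. An Ising bond $Jx_yx_z$ has determinant $2\sinh2J$, and a Potts bond $J\delta(x_y,x_z)$ has determinant $(e^J-1)^{q-1}(e^J+q-1)$. Both are nonzero for $J\ne0$.

In general, the product of the finitely many determinants is a real-analytic function on the vector space of range-$r$ Hamiltonians, and on its translation-invariant subspace. It is nonzero for the model with equal Potts bonds $J\ne0$ between all sites $r$ steps apart along an axis. A real-analytic function on $\mathbb{R}^n$ which is not identically zero vanishes only on a set of measure zero~\cite{Mityagin}.
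\end{proof}

The same removal step covers two variations. First, let the cells be blocks, and suppose that two sites share a term only if their difference lies in a nonempty set $\mathcal N=-\mathcal N$ of nonzero vectors of length at most $r$. Assume invertibility for these pairs instead of the axial ones. Order $\mathbb{Z}^D$ lexicographically, beginning with the direction $\hat a$, and take $y=\max A$ and $z=y+\max\mathcal N$. Then $z$ and all its interaction partners other than $y$ exceed $y$, so they lie outside $A$. Block buffers are therefore faithful for every translation-invariant Ising or Potts model with pair interactions of range $r$.

Second, with free boundaries and $b=L$, the site $z$ exists for every cell outside the two outermost layers of cells. For a nondegenerate Hamiltonian and perfect rules, Eq.~\eqref{eq:one} applies to all these cells. The remaining sums generate only a boundary term, confined to the three outermost layers.

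\section{Comparison to other proofs}\label{app:compare}

The earlier arguments go from information to conditional independence, from there to the Hamiltonian, and finally from one dimension to many. In Ref.~\cite{L} the first step consists of a separability lemma and a computation with the coarse-grained measure. The second rests on the no-cancellation proviso, and the third on the hyperplane hypothesis. Reference~\cite{BR} shortens the first step (see its note~[19]), uses the Hammersley--Clifford theorem for the second when there is no buffer, and retains the third.

Here Eq.~\eqref{eq:one} replaces all three steps and also yields the couplings. For the factorization alone the gain over Ref.~\cite{BR} is small: we merely avoid data processing and the recovery map. The main simplification is in the range statement. With empty buffers, the Lemma and Eq.~\eqref{eq:one} prove it for every Hamiltonian in any dimension, isotropic or not. Appendix~\ref{app:buffer} has no counterpart in either work, since it proves a genericity that was previously assumed. On the other hand, Theorem~1 of Ref.~\cite{BR} bounds a conditional mutual information for imperfect rules, which we do not treat.

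Several ingredients are known. The identity in the Lemma is the distortion formula of the information bottleneck~\cite{IB}, and the equality of $P(\eta|v)$ over compatible $v$ appears within the proof of the lemma of Ref.~\cite{L}. Geiger and Al-Bashabsheh~\cite{GA} compute the potentials of a deterministic function of a Markov random field under hypotheses on the original potentials. Merging equivalent states is analogous to merging twin vertices of a weighted graph~\cite{Lovasz}, and the site-by-site removal in Appendix~\ref{app:buffer} follows the pattern of graph infection, or zero forcing~\cite{BG}. What we add is the derivation of Eq.~\eqref{eq:formula} from the RSMI condition, the proof of generic faithfulness, and the example of Sec.~\ref{sec:example}.

\end{document}
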